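# How Much Symmetry Does Hypergraph Symmetry Breaking Break?

Claude

*Autonomous unpublished manuscript*

```
   [ O, contains S ] ──► [ X ]
          ▲                │
          │                ▼
        [ Y ] ◄── [ O, contains S′ ]
```

**Figure 1.** A regular hypergraph made of four blocks of 24 hyperedges. Blocks X and Y are not isomorphic, so no automorphism maps the candidate link $S$ to $S'$. Under random symmetry breaking, the GWL-1 representations of $S$ and $S'$ have exactly the same distribution.

## Abstract

Message passing on hypergraphs is bounded by the Generalized Weisfeiler-Lehman-1 (GWL-1) algorithm, which gives all nodes of a regular uniform hypergraph the same value. Zhang, Xin and Dey break this symmetry by randomly dropping hyperedges and attaching a covering hyperedge. We ask whether the resulting distribution of GWL-1 values determines every candidate link up to isomorphism. In general it does not. We construct connected 12-regular uniform hypergraphs with non-isomorphic links whose distributions coincide at every depth and every dropping rate. However, it does whenever the degree is large compared with the codegree. If a connected $r$-uniform $d$-regular hypergraph on $n$ nodes has maximum codegree $\mu$ and $d\ge C\mu r^{10}\log^5 n$, then the distribution determines both the hypergraph and the link. This covers all connected regular graphs of degree at least a constant times $\log^5 n$, and all large 2-designs with blocks of size at most $n^{1/12}$.

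## 1 Introduction

Higher-order link prediction asks which node sets of a hypergraph are missing hyperedges. A representation for this task is most expressive if it agrees on two node sets exactly when an automorphism relates them. Hypergraph neural networks based on GWL-1 are far from this ideal. On a regular uniform hypergraph, they represent all node sets of a given size identically.

Zhang, Xin and Dey (2024) propose a data augmentation aimed at this case. They find the connected pieces on which GWL-1 is constant, drop hyperedges of each piece at random, and randomly cover the piece by one new hyperedge. They show that this removes some false symmetries. We ask:

*On the regular hypergraphs that it targets, does symmetry breaking remove every false symmetry?*

A single random sample also destroys true automorphisms, so the invariant object is the distribution of the representation. Two effects compete in this distribution. If few hyperedges are dropped, GWL-1 may still be unable to tell the nodes apart. If many are dropped, the sample may no longer reveal which hypergraph it came from.

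**Contributions.**

- **An exact limitation.** We construct regular hypergraphs where every dropping pattern suffers from one of these two effects. No number of samples separates certain non-isomorphic links, and exponentially many hypergraphs share one distribution (Theorem 4.2).
- **A completeness guarantee.** We prove that symmetry breaking is most expressive, for links of every size, once $d\ge C\mu r^{10}\log^5 n$ (Theorem 5.5). The guarantee holds for every such input and every dropping rate in $(0,1)$.
- **A method for finding separating samples.** We find a hypergraph that GWL-1 identifies and that occurs with different frequencies in two given inputs. The key step turns regularity into an exchange property and applies exchanges at random.

## 2 Background

### 2.1 Isomorphisms and Expressivity

A hypergraph $H=(V,E)$ has $n$ nodes and a set $E$ of nonempty subsets of $V$. We identify it with $E$ when $V$ is clear. It is *$r$-uniform* if all hyperedges have size $r$, and *$d$-regular* if every node lies in $d$ hyperedges. We assume $2\le r<n$. The *codegree* of two distinct nodes is the number of hyperedges containing both.

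We write $(H,S)\cong(H',S')$ if some isomorphism from $H$ to $H'$ maps the node set $S$ onto $S'$. A representation is *$k$-node most expressive* on $H$ if it agrees on two $k$-node sets $S,S'$ exactly when $(H,S)\cong(H,S')$.

### 2.2 Generalized Weisfeiler-Lehman-1

Starting from constant values, GWL-1 (Huang and Yang, 2021; Zhang et al., 2024) computes

$$f_e^{i+1}=\big(f_e^i,\{\!\{h_v^i\}\!\}_{v\in e}\big),\qquad h_v^{i+1}=\big(h_v^i,\{\!\{f_e^{i+1}\}\!\}_{e\ni v}\big).$$

The *value* of a node or hyperedge is its whole sequence over $i$. Let $h(S,H)$ be the multiset of values of the nodes in $S$.

A coloring of nodes and hyperedges is *equitable* if nodes of equal color lie in equally many hyperedges of each color, and hyperedges of equal color contain equally many nodes of each color. We use two standard facts, often on a disjoint union of two hypergraphs. In an equitable coloring, equal colors imply equal values, by induction on $i$. The values themselves form an equitable coloring, because the refinement stabilizes.

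### 2.3 Random Symmetry Breaking

On a connected regular uniform hypergraph, the algorithm of Zhang et al. returns the whole hypergraph as one piece. Their augmentation then takes the following form.

**Definition 2.1.** The sample $\hat H$ is obtained by dropping each hyperedge independently with probability $p$, and independently attaching the covering hyperedge $V$ with probability $q$. Let $\Phi(S,H)$ be the distribution of $h(S,\hat H)$.

The representation $\Phi$ is isomorphism invariant. It determines the output distribution of any predictor that computes a function of $h(S,\hat H)$ on independent samples and pools the results. Conversely, it can be estimated from such samples. Node attributes, positional encodings and further message passing after pooling are outside this model.

## 3 Related Work and Existing Issues

Random deletion appears in DropEdge (Rong et al., 2020), in DropGNN (Papp et al., 2021), and in the automorphism-aware dropout of Shao et al. (2026). Papp et al. give neighborhoods that cannot be separated by dropping one or two nodes, but larger dropouts do separate them. Our limitation covers all hyperedge dropping patterns at once.

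Random node identifiers give universality (Abboud et al., 2021), since they distinguish the nodes without erasing anything. With finitely many random colors, exponentially many trials can be necessary (Nerem et al., 2026). Anastos, Kwan and Moore (2024) show that color refinement identifies any graph, with high probability, after random edge additions and deletions. Their result identifies the perturbed graph. We must identify the original, and the only hyperedge that may be added is the covering one.

Cotta, Morris and Ribeiro (2021) connect deletion-based networks with graph reconstruction. Arvind, Köbler and Verbitsky (2024) prove that the color refinement types of the vertex-deleted subgraphs determine connectedness. We know of no earlier theorem that recovers the isomorphism type of every regular graph of large degree from the refinement types of its edge-deleted subgraphs.

Our proofs borrow three classical ideas. The inclusion–exclusion in Lemma 5.3(a) is the edge reconstruction argument of Lovász (1972), Müller (1977) and Nash-Williams (1978). Random node weights were used to spread out degrees by Frieze et al. (2002). The signed functions of Section 4 are sums of the elementary null designs of Graver and Jurkat (1973).

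## 4 A Limitation of Symmetry Breaking

We first design two blocks of 24 hyperedges, indexed by a set $I$.

Arrange $I$ into three cycles of lengths $2a_1,2a_2,2a_3$, where $a_j\ge2$ and $a_1+a_2+a_3=12$. Call the points of each cycle even and odd alternately. Split the cycle edges alternately into perfect matchings $M_1$ and $M_2$. A *transversal* of a matching contains exactly one end of each edge. For a 12-subset $B\subseteq I$, set

$$g(B)=(-1)^{\#\{\text{odd points of }B\}}\cdot\#\{i\in\{1,2\}: B\text{ is a transversal of }M_i\}.$$

Let $g_X$ come from $(a_1,a_2,a_3)=(2,5,5)$ and $g_Y$ from $(3,3,6)$, and let $g_O=0$. The two triples are chosen to have the same sum of squares, namely 54.

**Lemma 4.1.**

(a) If $g\in\{g_O,g_X,g_Y\}$ and $|D|\le 11$, then $\sum_{B\supseteq D}g(B)=0$.

(b) No permutation of $I$ carries one of these three functions to another.

(c) For $s\in\{12,13\}$, there is a bijection $W\mapsto W'$ on the $s$-subsets of $I$ with the following property. For each $W$, some permutation $\sigma$ of $I$ satisfies $\sigma(W)=W'$ and $g_Y(\sigma B)=g_X(B)$ for all 12-subsets $B\subseteq W$.

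For a cyclic word $\omega\in\{O,X,Y\}^{\mathbb Z_N}$ with $N\ge4$, define a hypergraph $H_\omega$ with hyperedges $(j,i)\in\mathbb Z_N\times I$. Block $j$ has two kinds of nodes.

- **Inner nodes.** For each 12-subset $B\subseteq I$, there are $2+g_{\omega_j}(B)$ nodes lying exactly in the hyperedges $\{j\}\times B$.
- **Connectors.** For each 11-subset $B\subseteq I$ and each $i\in I$, there is one node lying exactly in $\{j\}\times B$ and $(j+1,i)$.

This hypergraph is connected and 12-regular. By Lemma 4.1(a), every hyperedge has size

$$r_0=2\binom{23}{11}+24\binom{23}{10}+\binom{24}{11}=32{,}657{,}884.$$

**Theorem 4.2.** The following hold for all $p,q\in[0,1]$ simultaneously.

(a) For every $k\ge1$, some connected 12-regular $r_0$-uniform hypergraph $H$ has non-isomorphic $k$-node sets $S,S'$ with $\Phi(S,H)=\Phi(S',H)$.

(b) For every $N\ge4$, at least $2^N/N$ pairwise non-isomorphic such hypergraphs on $2r_0N$ nodes have the same $\Phi(V,\cdot)$.

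The idea is to count the dropped hyperedges in a block. With at most 10 dropped, GWL-1 cannot tell the survivors apart. With at least 13 dropped, all trace of $g$ is erased. With 11 or 12 dropped, Lemma 4.1(c) pairs the outcomes for $X$ with isomorphic outcomes for $Y$.

A large degree alone does not remove the limitation.

**Corollary 4.3.** For every $k\ge1$, the conclusion of Theorem 4.2(a) also holds for a connected regular uniform hypergraph whose degree exceeds its number of nodes.

## 5 Method

We now separate links when codegrees are small compared with the degree. Let $H=(V,E)$ and $H'=(V,E')$ be connected, $r$-uniform and $d$-regular. Let $S,S'$ be nonempty with $(H,S)\not\cong(H',S')$, and let $0<p,q<1$. Writing $\mu$ for the maximum codegree of $H$, assume

$$d\ge C\mu r^{10}\log^5 n, \tag{1}$$

where $C$ is a sufficiently large absolute constant. Set

$$\lambda=\lceil\log_2(2n)\rceil,\qquad T=5000r^2\lambda^2 .$$

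**Partitions.** Let $\mathcal P$ be a partition of $V$. Its *support* $U(\mathcal P)$ is the union of its non-singleton classes. The *type* of an $r$-set records how many nodes it has in each class. An $r$-set *cuts* $\mathcal P$ if it is not a union of classes.

For an $r$-uniform hypergraph $K$, let $\deg_K(v,\tau)$ count its hyperedges of type $\tau$ containing $v$. The type $\tau$ is *balanced* in $K$ if $\deg_K(\cdot,\tau)$ is constant on every class. The partition is *equitable* if all types are balanced. We call $K$ *discrete* if its only equitable partition consists of singletons.

**Signed counts.** For an $r$-uniform $K$ on $V$, define

$$\Delta(K)=\#\{\pi:\pi(S)=S,\ K\subseteq\pi(E)\}-\#\{\pi:\pi(S')=S,\ K\subseteq\pi(E')\},$$

where $\pi$ ranges over permutations of $V$. We call the hypergraphs $\pi(E)$ with $\pi(S)=S$, and $\pi(E')$ with $\pi(S')=S$, the *copies*. Since $|E|=|E'|$ and the two pairs are not isomorphic, $\Delta(E)>0$.

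**Construction.** We build a discrete $K$ with $\Delta(K)\ne0$ in three steps. This is an existence argument, and we do not claim it is efficient.

1. Choose a *base* $K_0\subseteq E$ that is robustly discrete.
2. Choose a *repair*: a family $J$ of $r$-sets outside $K_0$, of minimum size subject to $\Delta(K_0\cup J)\neq0$. One exists because $\Delta(E)\neq0$. It need not lie in $E$.
3. Exchange members of $J$ at random, so that the repair cannot restore a symmetry.

### 5.1 Guarantees

The first lemma explains the goal of the construction.

**Lemma 5.1.** If some discrete $K$ has $\Delta(K)\ne0$, then $\Phi(S,H)\ne\Phi(S',H')$.

The second provides the base, which we fix from now on.

**Lemma 5.2.** There is $K_0\subseteq E$ with the following property. If $U(\mathcal P)\neq\emptyset$ and $J$ consists of at most $T|U(\mathcal P)|$ $r$-sets outside $K_0$, then $\mathcal P$ is not equitable for $K_0\cup J$.

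Minimality makes repairs sparse, and regularity makes them flexible.

**Lemma 5.3.** Let $J$ be a repair.

(a) Every $U\subseteq V$ contains at most $\lambda|U|$ members of $J$.

(b) For every $e\in J$ and $x\in e$, there is an $r$-set $e'\notin K_0\cup J$ containing $x$ such that $J-e+e'$ is a repair.

Sparsity alone is not enough, since a small support can meet many members of $J$ without containing them. The exchanges deal with this.

**Lemma 5.4.** There is a repair $J$ such that every equitable partition $\mathcal P$ of $K_0\cup J$ is cut by at most $T|U(\mathcal P)|$ members of $J$.

Together these lemmas give our guarantee.

**Theorem 5.5 (Invariance and Expressivity).** There is an absolute constant $C$ such that the following holds. Let $H,H'$ be connected $r$-uniform $d$-regular hypergraphs on $n$ nodes, with $H$ satisfying (1). For all $0<p,q<1$ and all nonempty node sets $S,S'$,

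$$\Phi(S,H)=\Phi(S',H')\iff(H,S)\cong(H',S').$$

In particular, $\Phi$ is $k$-node most expressive on $H$ for every $k\geq1$.

**Example.** Graphs and linear hypergraphs have $\mu=1$, so for fixed $r$ a degree of order $\log^5n$ suffices. This includes all large connected strongly regular graphs, as they have $d\ge\sqrt{n-1}$. A 2-design without repeated blocks has $d/\mu=(n-1)/(r-1)$. The theorem therefore applies to it when $n$ is large and $r\le n^{1/12}$.

## 6 Discussion

Theorem 5.5 concerns exact distributions. Even where it applies, two distributions can be very close. We show this with a movable twist in the style of Cai, Fürer and Immerman (1992). Nerem et al. (2026) use a related mechanism for random colors.

**Proposition 6.1.** For $2\le t<N/2$, there are non-isomorphic connected $(4t-2)$-regular graphs $G,G'$ on the same $2N$ nodes, and a node pair $S$, such that $\Phi(S,G)$ and $\Phi(S,G')$ have total variation distance at most $(1-p^2)^N$.

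*Proof.* Take pairs $P_i=\{i\}\times\{\pm1\}$ for $i\in\mathbb Z_N$, and let $S=P_0$. Join two pairs completely if their cyclic distance lies in $[2,t]$. Join $P_i$ to $P_{i+1}$ by a matching $F_i$. In $G$ all these matchings preserve signs. In $G'$ the matching $F_0$ reverses signs and the others preserve them.

The two adjacency operators agree on functions that are constant on each pair. On functions summing to zero on each pair, they act as an $N$-cycle and as an $N$-cycle with one negative edge. Only the first has eigenvalue 2, so $G\not\cong G'$.

Condition both samples on the same set of indices $i$ for which $F_i$ is dropped entirely. This set is empty with probability $(1-p^2)^N$. If it contains $i\in\{0,\dots,N-1\}$, swap the nodes within each of $P_1,\dots,P_i$. This maps $G-F_i$ to $G'-F_i$, preserves every pair, and carries one conditional distribution to the other. ∎

At a fixed dropping rate, telling these inputs apart therefore takes exponentially many samples.

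Our results leave a gap. We do not know whether $\Phi$ is most expressive on all regular graphs of small degree, such as cubic graphs. We also do not know the least hyperedge size at which it fails. The constants $C$ and $r_0$ are large and have not been optimized.

## 7 Conclusion

Random dropping with a covering hyperedge does not remove every false symmetry of a regular uniform hypergraph. Null designs can hide structure from GWL-1 until dropping has erased it. When the degree exceeds the maximum codegree by a fixed polynomial in $r$ and $\log n$, no such obstruction exists, and the augmented representation is most expressive for links of every size.

# Appendix

## A Proofs

### A.1 A Limitation of Symmetry Breaking

**Proof of Lemma 4.1.**

**(a)** Each matching has 12 edges, so one of its edges misses $D$. Switching the chosen end of that edge is a sign-reversing involution on its transversals containing $D$.

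**(b)** For $g_X$ and $g_Y$, the sets with $|g(B)|=2$ are the eight common transversals, each taking the even or the odd half of every cycle. Group the points of $I$ according to which of these sets contain them. The groups have sizes $2,2,5,5,5,5$ for $g_X$ and $3,3,3,3,6,6$ for $g_Y$. Neither function is zero.

**(c)** Both triples contain an odd $a_j$. Reflect that cycle through the midpoint of an edge. This preserves both matchings and exchanges the even and odd points of the cycle. Every transversal has $a_j$ points on the cycle, so the reflection negates $g$. Hence all counts below are symmetric under a change of sign.

For $s=12$, both functions take each of $\pm2$ four times and each of $\pm1$ exactly $2^{12}-8$ times. Match sets of equal value.

For $s=13$, it suffices to match sets $W$ having the same multiset $\{\!\{g(W-i):i\in W\}\!\}$. Indeed, a value-preserving bijection $W\to W'$ extends to the required $\sigma$.

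Let $A=I\setminus W$. The set $W-i$ is a transversal of a matching exactly when $A$ contains no edge of the matching and $i$ is an end of the unique edge missed by $A$. The two ends give opposite signs. For each matching, $12\cdot2^{11}$ sets $A$ qualify.

A set $A$ qualifies for both matchings exactly when it is an independent 11-set in the union of the cycles. It then has $a_j-1$ points on one cycle and a full half of each of the other two. An $m$-cycle has $\frac{m}{m-k}\binom{m-k}{k}$ independent $k$-sets, which gives $a_j^2$ for $m=2a_j$ and $k=a_j-1$. There are thus $4\sum_j a_j^2=216$ such sets.

For such a set, the two missed edges are distinct. They share a point exactly when $A$ is a common transversal with that point removed, which happens for $8\cdot12=96$ sets. Both $g_X$ and $g_Y$ therefore have the following counts.

| Nonzero values of $g(W-i)$ | Number of sets $W$ |
|---|---|
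| $2,-1,-1$ | $48$ |
| $-2,1,1$ | $48$ |
| $1,1,-1,-1$ | $120$ |
| $1,-1$ | $2(12\cdot2^{11}-216)$ |
| none | all others |

This proves (c). ∎

**Proof of Theorem 4.2.**

**1. Isomorphisms.** By Lemma 4.1(a), two hyperedges of one block share $2\binom{22}{10}+24\binom{22}{9}$ nodes. This is less than $r_0$, so the hyperedges are distinct. Hyperedges of adjacent blocks share the smaller number $\binom{23}{10}$, and all other pairs are disjoint.

An isomorphism therefore maps blocks to blocks. It preserves the direction of the ring, because a connector lies in eleven hyperedges of one block and one of the next. It also preserves the multiplicities of inner nodes. By Lemma 4.1(b), an isomorphism $H_\omega\to H_{\omega'}$ thus induces a rotation carrying $\omega$ to $\omega'$.

**2. Coupling the samples.** Suppose $\omega$ and $\omega'$ have their letters $O$ in the same positions. Let $W_j\subseteq I$ index the surviving hyperedges in block $j$ of $H_\omega$.

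If $\omega_j\ne\omega'_j$ and $|W_j|\in\{12,13\}$, choose the survivors in $H_{\omega'}$ by the bijection of Lemma 4.1(c) or its inverse. Otherwise choose $W_j$ itself. These are size-preserving bijections, so both samples have the correct distribution. Attach the covering hyperedge to both samples or to neither.

Renumber the affected blocks of $H_{\omega'}$ using the permutations from Lemma 4.1(c). The definition of the connectors is invariant under this renumbering. Both samples now have survivors $W_j$, and their block functions still satisfy Lemma 4.1(a). Whenever $|W_j|\le13$, the two functions of block $j$ agree on all 12-subsets of $W_j$.

**3. A common equitable coloring.** Give a surviving hyperedge $(j,i)$ the color $j$ if $|W_j|\ge14$, and the color $(j,i)$ otherwise. Color a node by its block, its kind, and the multiset of colors of its surviving hyperedges. The condition on nodes in the definition of equitability then holds automatically.

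Now count the nodes of a given color, either in total or within a given surviving hyperedge. We claim that this count is the same in both samples and depends on the hyperedge only through its color.

For connectors this is clear. They are the same in both samples and are symmetric under permutations of each $W_j$.

For inner nodes, let $g$ be a block function. Inclusion–exclusion and Lemma 4.1(a) give, for all $D\subseteq W\subseteq I$,

$$\sum_{B:\,B\cap W=D}g(B)=(-1)^{12-|D|}\sum_{B:\,D\subseteq B\subseteq W}g(B), \tag{2}$$

where $B$ ranges over 12-sets. There are two cases.

- If $|W_j|\le13$, apply (2) with $W=W_j$. The two samples have equally many inner nodes with each set of surviving hyperedges.
- If $|W_j|\ge14$, the color of an inner node and its membership in $(j,i)$ depend only on $B\cap W$, where $W=(I\setminus W_j)\cup\{i\}$. Since $|W|\le11$, the right side of (2) vanishes. Only the constant multiplicity 2 contributes, and its contribution does not depend on $i\in W_j$.

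The claim follows, so the coloring is equitable on the disjoint union of the samples. Because the totals agree, it stays equitable when the two covering hyperedges are added with a new common color.

Hence $\Phi(V,H_\omega)=\Phi(V,H_{\omega'})$. Corresponding inner nodes of $O$-blocks receive the same color in both samples. So $\Phi(S,H_\omega)=\Phi(S,H_{\omega'})$ for every set $S$ of such nodes.

**4. Choosing the words.** For (b), take one word from each rotation class in $\{X,Y\}^N$.

For (a), take $\omega=O^tXO^tY$ and $\omega'=O^tYO^tX$ with $t\ge k$. Let $S$ consist of $k$ inner nodes in the first run of $O$'s, and let $S'$ be its translate by $t+1$ blocks. Rotation gives $(H_\omega,S')\cong(H_{\omega'},S)$, so

$$\Phi(S',H_\omega)=\Phi(S,H_{\omega'})=\Phi(S,H_\omega).$$

By Step 1, every automorphism of $H_\omega$ fixes every block. None maps $S$ to $S'$. ∎

**Proof of Corollary 4.3.** Take $H_\omega=(V,E)$ as in Step 4, with $t$ so large that $n>r_0^2$. On $V\times V$, take the hyperedges $e\times V$ for $e\in E$, and $V\times f$ for all $r_0$-subsets $f\subseteq V$. The result is connected, uniform, and regular of degree $12+\binom{n-1}{r_0-1}>n^2$. Fix $z_0\in V$ and consider $S\times\{z_0\}$ and $S'\times\{z_0\}$.

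Couple the hyperedges of the first kind as before, and those of the second kind identically. If $c$ is the coloring from Step 3, color $(v,z)$ by $(c(v),z)$, color $e\times V$ by $c(e)$, and color $V\times f$ by $f$. This coloring is equitable and has equal totals. The two distributions therefore agree as in Step 4.

Two hyperedges are of the same kind exactly when their intersection size is divisible by $n$. The two kinds have different cardinalities, so every automorphism preserves each kind. Applying Step 1 to the first kind shows that the two node sets are not isomorphic. ∎

### A.2 Method

We use two standard concentration bounds.

- **Bounded differences.** Let $F$ be a function of independent variables, where changing the $i$th changes $F$ by at most $c_i$. Then each tail of $F-\mathbb EF$ at distance $a$ has probability at most $\exp(-2a^2/\sum_i c_i^2)$.
- **Chernoff.** A sum of independent Bernoulli variables with mean $m$ is at most $(1-\delta)m$ with probability at most $\exp(-\delta^2m/2)$.

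There are at most $n^{2u}\le2^{2\lambda u}$ partitions with support of size $u$. A nonempty support has $u\ge2$, so

$$\sum_{\mathcal P:\,U(\mathcal P)\neq\emptyset}2^{-4\lambda|U(\mathcal P)|}\le\sum_{u\ge2}2^{-2\lambda u}<\tfrac14. \tag{3}$$

**Proof of Lemma 5.1.** Let $K^+$ be $K$ with the covering hyperedge attached. Its node values define an equitable partition of $K$, so they are all distinct.

Suppose a sample $M$ of $H$ or $H'$ and a node set $R$ satisfy $h(R,M)=h(S,K^+)$. Some node of $M$ then has the same value as a node of $K^+$. That node lies in a hyperedge with the same value as the covering hyperedge of $K^+$. Hence $M$ has its covering hyperedge, and each node value of $K^+$ occurs exactly once in $M$.

Let $\varphi$ match nodes of equal value. If $v\in e\in K^+$, then $\varphi(v)$ lies in a hyperedge with the value of $e$, which must be $\varphi(e)$. The same holds in the other direction. Thus $(M,R)\cong(K^+,S)$. Conversely, such an isomorphism implies equal representations.

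The orbits of the automorphism group of $K$ form an equitable partition, so $K$ has no nontrivial automorphism. The first term of $\Delta(K)$ therefore counts the subsets $K_1\subseteq E$ with $(K_1,S)\cong(K,S)$. The second term counts the corresponding subsets for $(E',S')$. Consequently, the probabilities that $\Phi(S,H)$ and $\Phi(S',H')$ assign to $h(S,K^+)$ differ by

$$q(1-p)^{|K|}p^{|E|-|K|}\Delta(K)\neq0.\qquad∎$$

**Proof of Lemma 5.2.** Set $\kappa=320r^2T$. By (1), we may assume $d\ge1280\mu r^2\kappa^2\lambda$. Since $d(r-1)\le\mu(n-1)$, this also gives $\kappa<n$.

Give each node an independent uniform *level* $\ell(v)\in\{1,\dots,\kappa\}$, and write $\ell(e)=\sum_{v\in e}\ell(v)$. Given the levels, put each $e\in E$ into $K_0$ independently with probability

$$\frac14+\frac{\ell(e)}{2r\kappa}\in\Big[\frac14,\frac34\Big].$$

We establish three properties and then deduce the lemma from them.

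**1. Nodes on different levels have $K_0$-degrees differing by at least $d/(4r\kappa)$.**

Fix $v$ and condition on $\ell(v)$. The expected degree of $v$ is $c+d\,\ell(v)/(2r\kappa)$, where $c$ does not depend on $v$.

Let $c_w$ be the codegree of $v$ and $w$, so that $\sum_{w\neq v}c_w^2\le\mu rd$. Changing $\ell(w)$ changes the expected degree given all levels by at most $c_w/(2r)$. Apply bounded differences first to the levels and then to the $d$ hyperedges at $v$, each time with deviation $d/(16r\kappa)$. The total deviation exceeds $d/(8r\kappa)$ with probability at most

$$2e^{-d/(32r\kappa^2\mu)}+2e^{-d/(128r^2\kappa^2)}\le4e^{-10\lambda}.$$

If no node has such a deviation, Property 1 holds.

**2. For each node $v$ and residue $i$ modulo $\kappa$, at most $2d/\kappa$ hyperedges $e\in E$ at $v$ have $\ell(e)\equiv i$.**

Given $\ell(v)$, this count has mean $d/\kappa$. Changing $\ell(w)$ changes it by at most $c_w$. The failure probability is at most $e^{-2d/(\kappa^2\mu r)}\le e^{-10\lambda}$.

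**3. A partition with many tests is far from equitable.**

Fix $\mathcal P$ with support $U$ of size $u>0$. Fix a permutation $v\mapsto v^*$ of $U$ that is a cycle on each class. For $v\in U$ and a type $\tau$, let

$$D(v,\tau)=\deg_{K_0}(v,\tau)-\deg_{K_0}(v^*,\tau).$$

Adding or removing one hyperedge affects at most $2r$ of these differences. Call $(v,\tau)$ a *test* if $E$ has a hyperedge of type $\tau$ containing $v$ but not $v^*$. Choose one such hyperedge as its *witness*. The required property is:

*If there are at least $\kappa u/5$ tests, then more than $2rTu$ differences are nonzero.*

Join two tests if the witness of one affects the difference of the other. This graph has average degree at most $4r-2$. By Turán's bound, it has an independent set of size

$$m\ge\frac{\kappa u}{20r}=16rTu.$$

The witnesses of these $m$ tests are distinct. Condition on the levels and on all other hyperedges. Each of the $m$ differences now depends only on its own witness, and it vanishes for at most one state of that witness. So they are nonzero independently, each with probability at least $1/4$.

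The probability that at most $m/8$ of them are nonzero is at most $e^{-m/32}\le2^{-4\lambda u}$. Also $m/8\ge2rTu$.

By (3), the probability that any instance of the three properties fails is less than $(4n+n\kappa)e^{-10\lambda}+1/4<1$. Fix an outcome in which they all hold.

**4. Deducing the lemma.**

Suppose $\mathcal P$ is equitable for $K_0\cup J$, where $|J|\le Tu$. Adding $J$ must cancel every nonzero difference. By Property 3, there are fewer than $\kappa u/5$ tests.

Call $v\in U$ *heavy* if it lies in more than $4r^2T$ members of $J$. At most $u/(4r)$ nodes are heavy. Call a hyperedge of $E$ *clean* if it has no heavy node.

Two non-heavy nodes of one class have equal degree in $K_0\cup J$. Their $K_0$-degrees thus differ by at most $4r^2T<d/(4r\kappa)$, and by Property 1 they have the same level. It follows that clean hyperedges of the same type have the same level sum.

There are $du$ pairs $(v,e)$ with $v\in U$ and $v\in e\in E$. At most $r\cdot d\cdot u/(4r)=du/4$ of them have $e$ not clean. At most $\mu u\le du/4$ of them have $v^*\in e$.

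At least $du/2$ pairs remain, and each yields a test. By Property 2, a test arises from at most $2d/\kappa$ of these pairs. Hence there are at least $\kappa u/4$ tests, a contradiction. ∎

**Proof of Lemma 5.3.**

**(a)** Let $Q$ be the family of members of $J$ inside $U$, which we may assume is nonempty. Let $K_1=K_0\cup(J\setminus Q)$. For $A\subseteq Q$, consider the copies that contain $K_1$ and meet $Q$ exactly in $A$. By inclusion–exclusion, their signed count is

$$\sum_{A\subseteq A'\subseteq Q}(-1)^{|A'\setminus A|}\Delta(K_1\cup A')=\pm\Delta(K_0\cup J)\ne0.$$

Here all terms with $A'\ne Q$ vanish by minimality of $J$. So every subset of $Q$ is the intersection of $Q$ with some copy.

This intersection is determined by the choice of $E$ or $E'$ and by the restriction of $\pi^{-1}$ to $U$. Therefore $2^{|Q|}\le2n^{|U|}\le2^{\lambda|U|}$.

**(b)** Let $K_1=K_0\cup(J-e)$, so that $\Delta(K_1)=0$. Every copy containing $K_1$ has exactly $d-\deg_{K_1}(x)$ further hyperedges at $x$. Hence

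$$\sum_{e'\ni x,\ e'\notin K_1}\Delta(K_1+e')=\big(d-\deg_{K_1}(x)\big)\Delta(K_1)=0.$$

The term $e'=e$ is nonzero, so another term is nonzero as well. ∎

**Proof of Lemma 5.4.**

**1. The random exchanges.** Start with any repair $J_0$. By Lemma 5.3(a), any $s$ of its members cover at least $s/\lambda$ nodes. Hall's theorem then assigns to each member an *owner* among its nodes, so that no node owns more than $\lambda$ members.

Set $\rho=1/(200r)$ and visit the nodes in a fixed order. Independently of the others, each node $x$ selects at most one of its owned members, choosing each with probability $\rho/\lambda$. If it selects $e$, we say that $x$ *acts*. It then replaces $e$ in the current repair by a set $e'\ni x$ from Lemma 5.3(b), chosen by a fixed rule.

The set $e$ is still present at that time, since only its owner can remove it. Each node acts with probability at most $\rho$. Let $J$ be the final repair.

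Fix a partition $\mathcal P$ with support $U$ of size $u>0$. Balance will refer to $K_0$ together with the current repair. Let $Z$ be the random set of types that are unbalanced at some time, including the start.

**2. If $\mathcal P$ ends up equitable, then $Z$ is probably small.** Call $x\notin U$ *relevant* if, just before its visit, the class $\{x\}$ occurs in an unbalanced type. At most $r|Z|$ nodes are relevant.

Suppose $\mathcal P$ is equitable at the end and $|Z|=b>4\lambda u$. Every type in $Z$ is made balanced by some action. An action affects at most two types, and the class of the acting node occurs in both. So a node whose action balances a type is relevant or lies in $U$. It follows that at least $b/2-u\ge b/4$ of the first $rb$ relevant nodes act.

Whether a node is relevant is decided before it makes its choice. For fixed $b$, this event therefore has probability at most

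$$\binom{rb}{\lceil b/4\rceil}\rho^{\lceil b/4\rceil}\le(4\mathrm e\,r\rho)^{\lceil b/4\rceil}\le2^{-b}.$$

Summing over $b>4\lambda u$ gives

$$\Pr\big[\mathcal P\text{ ends up equitable and }|Z|>4\lambda u\big]\le2^{-4\lambda u}. \tag{4}$$

**3. If $Z$ is small, then few exchanges cut $\mathcal P$.** Call an action $e\to e'$ *visible* if some $f\in\{e,e'\}$ cuts $\mathcal P$. Let $\tau$ be the type of $f$.

If $e$ and $e'$ have different types, the action changes $\deg(\cdot,\tau)$ by $\pm\mathbf 1_f$. If they have the same type, it changes $\deg(\cdot,\tau)$ by $\mathbf 1_{e'}-\mathbf 1_e$, which is nonzero and sums to zero on each class. In neither case is the change constant on every class. So $\tau$ is unbalanced before or after the action, and $\tau\in Z$.

A node making a visible action thus lies in $U$, or forms a singleton class occurring in a type of $Z$. If $|Z|\le4\lambda u$, there are at most $u+r|Z|\le5r\lambda u$ visible actions.

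**4. Many cutting members force many visible actions.** Suppose at least $4000r^2\lambda^2u$ members of $J_0$ cut $\mathcal P$. The number of them that are selected is a sum of independent Bernoulli variables, one for each owner. Its mean is at least $20r\lambda u$. Each such selection gives a visible action, so the Chernoff bound with $\delta=3/4$ yields

$$\Pr\big[\text{at most }5r\lambda u\text{ actions are visible}\big]\le e^{-5r\lambda u}\le2^{-4\lambda u}. \tag{5}$$

**5. The union bound.** By (3), some outcome avoids the event in (4) for every partition, and avoids the event in (5) for every partition to which Step 4 applies.

In this outcome, let $\mathcal P$ be equitable for $K_0\cup J$, with support of size $u>0$. By Steps 2 and 3, at most $5r\lambda u$ actions were visible. By Step 4, fewer than $4000r^2\lambda^2u$ members of $J_0$ cut $\mathcal P$. Every cutting member of $J$ lies in $J_0$ or was inserted by a visible action. So there are at most

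$$4000r^2\lambda^2u+5r\lambda u\le Tu$$

of them. Finally, no set cuts the partition into singletons. ∎

**Proof of Theorem 5.5.** Isomorphic pairs have equal distributions. Suppose the pairs are not isomorphic. Take $K_0$ from Lemma 5.2 and $J$ from Lemma 5.4, and let $K=K_0\cup J$. Then $\Delta(K)\ne0$.

Let $\mathcal P$ be equitable for $K$. Removing a hyperedge that is a union of classes preserves equitability. So $\mathcal P$ is also equitable for $K_0\cup J'$, where $J'$ consists of the members of $J$ that cut $\mathcal P$.

Lemma 5.4 gives $|J'|\le T|U(\mathcal P)|$, and Lemma 5.2 then forces $U(\mathcal P)=\emptyset$. Thus $K$ is discrete, and Lemma 5.1 gives $\Phi(S,H)\ne\Phi(S',H')$. ∎
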